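\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Quadratic optimization with box constraints:\\
a polynomially solvable class beyond fixed rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of $x\T Qx+q\T x$ over a box in $\R^n$ when
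$Q=R-S$, where $R$ is any symmetric matrix of fixed rank $r$ and $S$ is
positive semidefinite. Hlad\'{\i}k, \v{C}ern\'{y} and Rada solved the case
$S=0$ in polynomial time. We extend their theorem to every $S$ that is
tridiagonal, or is built from tridiagonal matrices by a bounded number of
levels of rank-one updates and direct sums. Thus $Q$ may be dense,
indefinite and of full rank. The memory used is bounded by a polynomial
independent of $r$. We also determine how far the extension can go in terms
of the graph of $S$. Under the Exponential Time Hypothesis, a minor-closed
class of graphs gives a polynomially solvable problem if and only if it
omits some comb. For forests the method takes time $n^{O(r\log n)}$, up to a
polynomial factor, and under the same hypothesis the order of this exponent
is optimal.
\end{abstract}

\section{Introduction}

\paragraph{The problem.}
Our subject is the exact solution of
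\begin{equation}\label{eq:basic}
\max\ f(x):=x\T Qx+q\T x\quad\text{s.t.}\quad
x\in C:=\{x\in\R^n\mid \ux\le x\le\ox\},
\end{equation}
where $n\ge2$, the data are rational and, without loss of generality, $Q$ is
symmetric. We write $L$ for the bit-size of the input.

Problem \eqref{eq:basic} is NP-hard. It is polynomially solvable when $-Q$
is positive semidefinite (psd) \cite{KTK}. Hlad\'{\i}k, \v{C}ern\'{y} and
Rada \cite{HCR} proved that it is also polynomially solvable when $\rank(Q)$
is fixed. Their method solves $O(n^{2\rank(Q)+1})$ linear programs, one for
each face of a zonotope. It stores all these faces, and they ask for a method
with smaller memory requirements.

\paragraph{Beyond fixed rank and our contribution.}
We assume that the input contains a splitting
\begin{equation}\label{eq:split}
Q=R-S,\qquad R\text{ symmetric},\quad r:=\rank(R),\qquad S\text{ psd}.
\end{equation}
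The class of \cite{HCR} is the case $S=0$, $r=O(1)$. Some restriction on $S$
is to be expected, since one eigenvalue of the wrong sign makes quadratic
programming NP-hard \cite{PV}. Semidefiniteness of $S$ cannot be dropped even
for diagonal $S$ and $r=1$: maximizing $-(a\T x-b)^2-\sum_ix_i(1-x_i)$ over
$[0,1]^n$ decides Subset Sum.

We measure $S$ as follows, identifying matrices that differ by a simultaneous
permutation of rows and columns. Let $\cS_0$ be the set of psd tridiagonal
matrices. Let $\cS_{d+1}$ be the set of block diagonal matrices, with any
number of blocks, in which every block is psd and has the form
\[
S'\pm uu\T,\qquad S'\in\cS_d,\quad u\text{ a real vector}.
\]
The sets $\cS_d$ increase with $d$ and are closed under direct sums. The
\emph{depth} of $S$ is the least $d$ with $S\in\cS_d$. For example, the
covariance matrix of a hierarchical factor model has bounded depth if the
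number of levels and the number of factors per group are bounded. The number
of groups may be arbitrary.

The \emph{graph} of $S$ has vertices $1,\dots,n$ and an edge $ij$ whenever
$i\ne j$ and $S_{ij}\ne0$. The \emph{comb} $T_m$ consists of a path
$v_0v_1\cdots v_{m+1}$, its spine, and one pendant edge, a tooth, at each of
$v_1,\dots,v_m$. We prove the following.
\begin{enumerate}
\item If $S$ has bounded depth, then \eqref{eq:basic} is solvable in time
$n^{O(r)}\poly(L)$, hence in polynomial time for fixed $r$
(Theorems~\ref{th:complexity} and~\ref{th:correct}). The memory is $\poly(L)$
regardless of $r$. For $S=0$ this answers the question of \cite{HCR}.
\item If the graph of $S$ is a forest, the same method takes time
$n^{O(r\log n)}\poly(L)$. Under the Exponential Time Hypothesis (ETH), an
exponent of order $r\log n$ is necessary already for combs
(Theorem~\ref{th:hard}).
\item Let the graph of $S$ range over a minor-closed class and fix $r\ge1$.
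Under ETH, the problem is polynomially solvable exactly when the class omits
some comb (Theorem~\ref{th:dichotomy}).
\end{enumerate}

\paragraph{Related work.}
The fixed-rank case was first solved for psd $Q$ and $q=0$ by Allemand et
al.\ \cite{AFLS} and Ferrez et al.\ \cite{FFL}, and then in general in
\cite{HCR}. Das et al.\ \cite{Das} show that under ETH even the psd case has
no algorithm with running time $g(r)L^{o(r)}$; see their paper for concurrent
results. So the exponent in item~1 has the right order in $r$.

Reducing a low-rank nonconvex problem to a parametric convex one is a
classical idea \cite{KTT}. Cambini and Sodini \cite{CS} use it for a diagonal
matrix modified by a rank-one term. Pang and Han \cite{PH} give a strongly
polynomial algorithm for $R=0$ and tridiagonal $S$.

Del Pia and Khajavirad \cite{DK} solve \eqref{eq:basic} in polynomial time
when the graph of $Q$ itself is a forest, and prove strong NP-hardness for
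treewidth two. Extending \cite{Kha}, they obtain further classes by separating
the variables with $Q_{ii}\ge0$, which can be taken at their bounds, from the
others. Our instances need not be sparse or have any such variable. For
example, let $n\ge8$, let $R$ be the all-ones matrix, and let $S$ be
tridiagonal with entries $4$ on the diagonal and $2$ next to it. Then $Q$ is
indefinite, has rank at least $n-1$, a negative diagonal and no zero entry.

The origins of the tools we use are given where they appear.

\section{The method}\label{sec:method}

We assume $\ux_i<\ox_i$ for all $i$. Eliminating fixed variables replaces $R$
and $S$ by principal submatrices, which increases neither rank nor depth.

The \emph{sign vector} of $x\in C$ has entry $1$ where $x_i=\ox_i$, entry $-1$
where $x_i=\ux_i$, and entry $0$ at the remaining, \emph{free}, coordinates.
As in \cite{HCR}, sign vectors $\sigma\in\{-1,0,1\}^n$ label the faces of $C$,
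and $H(\sigma)$ denotes the affine hull of the face. A point $x\in C$ with
sign vector $\sigma$ is \emph{basic} if it is the only stationary point of the
restriction of $f$ to $H(\sigma)$. Vertices are basic. The following fact is
standard; cf.\ \cite{Vav}.

\begin{observation}\label{obs:basic}
For every $x\in C$ there is a basic point $x'$ with $f(x')\ge f(x)$. For
rational $x$ it can be found in polynomial time.
\end{observation}

\begin{proof}
Suppose that $x$ is not basic, and let $F$ be its set of free coordinates. If
$Q_{FF}$ is negative definite, move towards the maximizer of $f$ on
$H(\sigma)$ until it is reached or a new bound is hit. Otherwise, symmetric
Gaussian elimination gives a vector $z\ne0$ supported on $F$ with
$z\T Qz\ge0$. Choose its sign so that $\nabla f(x)\T z\ge0$, and move along
$z$ until a new bound is hit. Neither move decreases $f$, and at most $n$ moves
lead to a basic point. Each move applies to $x$ a constant map, a central
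projection or a parallel projection, whose matrix in homogeneous coordinates
has size $\poly(L)$. Hence the bit-sizes stay polynomial.
\end{proof}

Suppose now that $S$ is positive definite; Section~\ref{sec:degeneracy} will
arrange this. For $w\in\R^n$, let $x(w)$ be the unique solution of the concave
problem
\begin{equation}\label{eq:aux}
\max_{x\in C}\ w\T x-x\T Sx,
\end{equation}
and let $\sigma(w)$ be its sign vector. Define the $r$-dimensional affine space
$\W:=q+\col(R)$, where $\col$ denotes the column space, and put
\[
\Sigma:=\{\sigma(w)\mid w\in\W\}.
\]
If $x^*$ maximizes $f$ and $w=q+2Rx^*$, then the objectives of
\eqref{eq:basic} and \eqref{eq:aux} have the same gradient at $x^*$. The KKT
conditions are necessary for \eqref{eq:basic} and sufficient for
\eqref{eq:aux}, so $x^*=x(w)$. This gives:

\begin{observation}\label{obs:sigma}
The sign vector of every maximizer of \eqref{eq:basic} belongs to $\Sigma$.
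\end{observation}

Let $x^\sigma(w)$ maximize the objective of \eqref{eq:aux} over $H(\sigma)$,
and let $g^\sigma(w):=w-2Sx^\sigma(w)$ be the gradient there. Both maps are
affine, and $g_i^\sigma=0$ when $\sigma_i=0$. The \emph{critical region}
$K_\sigma$, familiar from multiparametric programming \cite{BMDP}, is the set
of $w$ satisfying
\begin{equation}\label{eq:region}
\ux_i\le x_i^\sigma(w)\le\ox_i\ \text{ if }\sigma_i=0,\qquad
\sigma_i\,g_i^\sigma(w)\ge0\ \text{ if }\sigma_i\ne0 .
\end{equation}
The $n$ affine functions in \eqref{eq:region} determine
$w=g^\sigma+2Sx^\sigma$, so they form a coordinate system. Hence $K_\sigma$ is
full-dimensional, and its interior is the set where all the inequalities are
strict. The KKT conditions yield:

\begin{observation}\label{obs:region}
We have $w\in K_\sigma$ if and only if $x(w)=x^\sigma(w)$. We have
$\sigma(w)=\sigma$ if and only if \eqref{eq:region} holds with strict
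inequalities at all $i$ with $\sigma_i=0$.
\end{observation}

By Observations~\ref{obs:basic} and~\ref{obs:sigma}, it is enough to solve one
linear system for every $\sigma\in\Sigma$. Three tasks remain, and they occupy
Sections~\ref{sec:degeneracy}--\ref{sec:counting}:
\begin{enumerate}
\item making $S$ positive definite and $q$ generic,
\item listing $\Sigma$ without storing it, and
\item bounding the size of $\Sigma$.
\end{enumerate}
Only the last one uses the structure of $S$. Section~\ref{sec:algorithm}
assembles the algorithm.

\subsection{Removing degeneracy}\label{sec:degeneracy}

Call an instance \emph{regular} if $S$ is positive definite and $q$ lies on the
boundary of none of the polyhedra $K_\sigma$ and $K_\sigma+\col(R)$. In a
regular instance, $\sigma(q)$ is the only sign vector whose region contains
$q$. Moreover, $\inte(K_\sigma+\col(R))=\inte(K_\sigma)+\col(R)$, so $\W$ meets
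the interior of every region that it meets. Therefore
\begin{equation}\label{eq:meets}
\Sigma=\{\sigma\mid K_\sigma\cap\W\ne\emptyset\}.
\end{equation}

\begin{lemma}\label{lem:perturb}
One can compute in polynomial time rationals $\varepsilon,\eta>0$ such that the
instance with data $R$, $S+\varepsilon I$ and
$q+(\eta,\eta^2,\dots,\eta^n)\T$ is regular, and such that
Observation~\ref{obs:basic}, applied to the original function $f$, turns each
of its maximizers into a maximizer of \eqref{eq:basic}.
\end{lemma}

\begin{proof}
Basic points of $f$ have size $\poly(L)$ by Cramer's rule. So two distinct
values of $f$ at basic points differ by at least some $\gamma=2^{-\poly(L)}$.
Choose $\varepsilon=2^{-\poly(L)}$ with $\varepsilon\|x\|^2<\gamma/4$ on $C$.

For the matrix $S+\varepsilon I$, the polyhedra $K_\sigma$ and
$K_\sigma+\col(R)$ do not depend on $q$, and their facet hyperplanes have size
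$\poly(L)$ \cite[Theorem~10.2]{Sch}. Substituting
$q+(\eta,\dots,\eta^n)\T$ into the equation of such a hyperplane gives a nonzero
polynomial in $\eta$. By Cauchy's bound, its positive roots exceed
$2^{-\poly(L)}$. Choose $\eta$ of polynomial size below this bound and so small
that $|\sum_i\eta^ix_i|<\gamma/4$ on $C$.

The new instance is regular, and its objective differs from $f$ by less than
$\gamma/2$ on $C$. Each of its maximizers $x$ thus has $f(x)>\max_Cf-\gamma$.
Since $\max_Cf$ is attained at a basic point, any basic point with value at
least $f(x)$ is optimal.
\end{proof}

\subsection{Enumerating faces}\label{sec:enumerating}

Let the instance be regular. We list $\Sigma$ by reverse search \cite{AF},
using Murty's least-index rule \cite{Mur} to define the search tree. Related
methods for parametric linear programs and complementarity problems are given
in \cite{JM,CFJ}.

The root is $\sigma(q)$. For any other $\sigma\in\Sigma$, let $v(\sigma)$ be the
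point of $K_\sigma\cap\W$ nearest to $q$ in the Euclidean norm. Some inequality
in \eqref{eq:region} is tight at $v(\sigma)$ and violated at $q$, since
otherwise we could move from $v(\sigma)$ towards $q$. Take the one with the
least index $i$; at most one inequality per index is tight. The \emph{parent}
$\pi(\sigma)$ arises by \emph{switching} $i$. That is, a nonzero $\sigma_i$ is
replaced by $0$, and a zero $\sigma_i$ by the sign of the tight bound.

\begin{lemma}\label{lem:tree}
We have $\pi(\sigma)\in\Sigma$, and iterating $\pi$ leads from every element of
$\Sigma$ to the root.
\end{lemma}

\begin{proof}
Let $v=v(\sigma)$. The point $x(v)$ lies in $H(\pi(\sigma))$, and the gradient
$v-2Sx(v)$ vanishes at the free coordinates of $\pi(\sigma)$. So
$x(v)=x^{\pi(\sigma)}(v)$, that is, $v\in K_{\pi(\sigma)}$. By
\eqref{eq:meets}, $\pi(\sigma)\in\Sigma$. It also follows that passing to the
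parent does not increase the distance from $q$ to $K_\sigma\cap\W$.

It remains to exclude a cycle. Along a cycle this distance is constant, so by
uniqueness the nearest point $v$ is constant too. If an index $j$ is switched
in the cycle, then $x_j(v)$ is at a bound, say with sign $s_j$, and the $j$th
entry of $v-2Sx(v)$ is zero. Hence the $j$th sign takes only the values $0$ and
$s_j$, and in both cases the corresponding inequality is tight at $v$.

Let $i$ be the largest index switched in the cycle. Take members $\sigma$ and
$\sigma'$ of the cycle at which $i$ is switched, with $\sigma_i=0$ and
$\sigma_i'=s_i$. Write $x,g$ for $x^\sigma(q),g^\sigma(q)$ and $x',g'$ for
$x^{\sigma'}(q),g^{\sigma'}(q)$. Consider the products
$p_j:=(x_j-x_j')(g_j-g_j')$.

If $\sigma_j=\sigma_j'$, then $p_j=0$; this covers all $j>i$. Let $j<i$ and,
say, $\sigma_j=0$ and $\sigma_j'=s_j$. By the least-index rule, the two tight
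inequalities with index $j$ hold at $q$. They say that $s_j(x_j-x_j')\le0$ and
$s_j(g_j-g_j')\le0$, so $p_j\ge0$. For $j=i$ both inequalities are violated, so
$p_i>0$. We obtain
\[
0<\sum_jp_j=-2(x-x')\T S(x-x'),
\]
a contradiction.
\end{proof}

Testing membership in $\Sigma$ by \eqref{eq:meets}, computing the root and
evaluating $\pi$ all amount to convex quadratic programs of size $\poly(L)$.
They take polynomial time \cite{KTK}. The children of $\sigma$ are among the
$2n$ sign vectors that differ from it in one entry. We traverse the tree depth
first, scanning these neighbours in a fixed order. To backtrack, we evaluate
$\pi$ and resume the scan after the child just left, so no stack is needed. In
this way $\Sigma$ is listed in time $|\Sigma|\poly(L)$ and space $\poly(L)$.

\subsection{Counting faces}\label{sec:counting}

Fix the box and a positive definite matrix $S$. A \emph{$(D,M)$-scheme} for $S$
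is a strategy that determines $\sigma(w)$ for an unknown $w\in\R^n$ in $D$
rounds. In each round it chooses at most $M$ affine functions, depending on the
earlier answers, and asks for their signs at $w$. Schemes serve only for
counting, so the cost of choosing the questions is irrelevant. Reasoning in
rounds of linear comparisons goes back to Megiddo \cite{Meg}, and its use for
counting to Mulmuley \cite{Mul}.

On an $r$-dimensional affine space, $M$ affine functions take at most
$\sum_{i\le r}2^i\binom Mi\le(2M+1)^r$ combinations of signs \cite{Buck}.
Applying this to each round gives:

\begin{observation}\label{obs:count}
On an $r$-dimensional affine space, a $(D,M)$-scheme has at most $(2M+1)^{Dr}$
different histories of answers. In particular, $|\Sigma|\le(2M+1)^{Dr}$.
\end{observation}

By Observation~\ref{obs:region}, once $\sigma(w)$ is known to lie in a list of
$K$ candidates, one more round with $2nK$ questions identifies it.

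\paragraph{Matrices of bounded depth.}
We begin with depth zero.

\begin{lemma}\label{lem:tridiagonal}
A positive definite matrix has a $(1,2n)$-scheme if it is diagonal, and a
$(1,8n^3)$-scheme if it is tridiagonal.
\end{lemma}

\begin{proof}
In the diagonal case, compare each $w_i/(2S_{ii})$ with $\ux_i$ and $\ox_i$.

In the tridiagonal case, add dummy indices $0$ and $n+1$ that do not occur in
the objective. Take $0\le a<i<b\le n+1$ and fix each of $x_a,x_b$ at one of its
bounds. Maximize the objective of \eqref{eq:aux} over unconstrained
$x_{a+1},\dots,x_{b-1}$; the remaining variables do not affect the maximizer.
Its $i$th coordinate $\xi(w)$ is affine in $w$. We compare every such $\xi(w)$
with $\ux_i$ and $\ox_i$, which takes at most $8\binom{n+2}3\le8n^3$ questions.

Now consider any $\sigma$ and $i$. Let $a<i<b$ be the nearest indices that are
dummy or have a nonzero sign, and take the function $\xi$ for the bounds
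prescribed by $\sigma$. If $\sigma_i=0$, then $x_i^\sigma(w)=\xi(w)$. If
$\sigma_i\ne0$, maximize over the variables strictly between $a$ and $b$ other
than $x_i$. This leaves a strictly concave quadratic function of $x_i$ with
maximizer $\xi(w)$, and its derivative at the prescribed bound is
$g_i^\sigma(w)$. So $g_i^\sigma(w)$ has the sign of $\xi(w)$ minus that bound.
By Observation~\ref{obs:region}, the answers decide for every $\sigma$ whether
$\sigma(w)=\sigma$.
\end{proof}

\begin{lemma}\label{lem:depth}
For every $d$ there is a constant $a_d$ such that $S+\varepsilon I$ has a
$(d+1,(2n)^{a_d})$-scheme whenever $S\in\cS_d$ has order $n\ge1$ and
$\varepsilon>0$.
\end{lemma}

\begin{proof}
We use induction on $d$, starting from Lemma~\ref{lem:tridiagonal}. For a block
diagonal matrix, \eqref{eq:aux} splits into independent problems. Their schemes
can run in parallel, which multiplies the bound on the questions per round by
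at most $n$. So it suffices to treat one block
$(S'+\varepsilon I)\pm uu\T$, where $S'+\varepsilon I$ has a $(D,M)$-scheme.

By the KKT conditions, the solution $x$ of \eqref{eq:aux} for this block also
solves \eqref{eq:aux} for the matrix $S'+\varepsilon I$ and the vector
$w\mp2(u\T x)u$. This vector lies on the line $w+\R u$. We therefore simulate
the scheme for $S'+\varepsilon I$ at all points of this line at once. After $j$
rounds we shall know the set of histories of length $j$ that occur on the line.
By Observation~\ref{obs:count}, there are at most $K:=(2M+1)^D$ of them.

To advance by one round, collect the functions asked in these histories and
the functions to be asked next after each of them. There are at most $DMK$. On
the line, each has the form $\tau\mapsto h(w)+\tau c$, where $h$ is a known
affine function and $c$ is a known number. If $c=0$, we ask for the sign of
$h(w)$. For every two functions with nonzero slopes we compare their roots
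$-h(w)/c$, which are affine in $w$. These at most $(DMK)^2$ answers determine
all combinations of signs that the collected functions take on the line. Hence
they determine the histories of length $j+1$.

After $D$ rounds we have at most $K$ candidates for the sign vector of $x$, and
one more round selects the right one. Since $D$ depends only on $d$, both
$(DMK)^2$ and $2nK$ are polynomial in $n$ and $M$.
\end{proof}

\paragraph{Forests.}
Let $S$ be positive definite and let its graph be a forest. Replacing some
variables by their negatives, we may assume that $S_{ij}\le0$ for $i\ne j$.

Let $A$ and $B$ be disjoint sets of vertices such that all neighbours of $A$
lie in $A\cup B$. For $y\in\R^B$, fix $x_B=y$ and maximize the objective of
\eqref{eq:aux} over $\ux_A\le x_A\le\ox_A$. This is problem \eqref{eq:aux} for
the matrix $S_{AA}$ and the vector $w_A-2S_{AB}y$. Let $\Pi_{A,B}(w)$ be the set
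of sign vectors of its solution as $y$ ranges over $\R^B$.

\begin{lemma}\label{lem:boundary}
If $|B|\le b$, where $b\ge1$, then $|\Pi_{A,B}(w)|\le(n+1)^{4b}$ for every $w$.
\end{lemma}

\begin{proof}
Let $x,x'\in\R^{A\cup B}$ be the solutions for two values of $y$, and let
$\delta=x-x'$. We claim that every component $U$ of the subgraph induced by
$\{i\mid\delta_i>0\}$ meets $B$. Suppose that $U\subseteq A$. For $i\in U$ we
have $x_i>\ux_i$ and $x_i'<\ox_i$. So the $i$th partial derivative of the
objective is nonnegative at $x$ and nonpositive at $x'$, which gives
$\sum_jS_{ij}\delta_j\le0$. Each neighbour $j\notin U$ has $\delta_j\le0$ and
contributes a nonnegative term to this sum. Hence $S_{UU}\delta_U\le0$ and
$\delta_U\T S_{UU}\delta_U\le0$, a contradiction. The same claim holds for
$\{i\mid\delta_i<0\}$. Thus the support of $\delta$ consists of at most $b$
disjoint connected sets, and $\delta$ has constant sign on each.

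Extend the forest to a tree, once and for all, and order the vertices by their
first visit in a depth-first traversal. The connected sets above can be
separated from each other by deleting at most $b-1$ edges of the tree, and the
traversal passes each edge twice. So in this order the nonzero entries of
$\delta$ change sign at most $2b-2$ times.

Consider the family of the sets $\{i\in A\mid x_i=\ox_i\}$, over all $y$. It
shatters no set of $2b$ vertices. Otherwise one solution would be at the upper
bound exactly at the odd-numbered of these vertices and another exactly at the
even-numbered ones, and their difference would have $2b-1$ sign changes. By the
Sauer--Shelah lemma \cite{Sau}, the family has at most
$\sum_{i<2b}\binom ni\le(n+1)^{2b}$ members. The same bound holds for the sets
$\{i\in A\mid x_i=\ux_i\}$, and the two sets together determine the sign vector.
\end{proof}

\begin{lemma}\label{lem:forest}
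A positive definite matrix whose graph is a forest has an
$(O(\log n),n^{O(1)})$-scheme, with absolute implied constants.
\end{lemma}

\begin{proof}
A graph of treewidth at most $k$ has a rooted binary tree decomposition of width
at most $3k+2$ and height $O(\log n)$ \cite{Bod}. Take one for $k=1$. It has
$n^{O(1)}$ nodes $t$, with bags $B_t$ of size at most $6$. Let $A_t$ be the set
of vertices that occur in bags below $t$ but not in $B_t$. All neighbours of
$A_t$ lie in $A_t\cup B_t$. We determine the sets $\Pi_t:=\Pi_{A_t,B_t}(w)$ from
the leaves upwards, treating all nodes of the same height in one round. At a
leaf, $A_t$ is empty and there is nothing to ask.

If $s$ is a child of $t$, then $A_s\subseteq A_t$, and each member of $\Pi_t$
restricts to a member of $\Pi_s$. Indeed, a maximizer over $x_{A_t}$ is also a
maximizer over $x_{A_s}$ when the other coordinates are held fixed. At most
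$12$ vertices of $A_t$ lie in none of the children's sets $A_s$. By
Lemma~\ref{lem:boundary}, the sets already known for the children thus leave
$n^{O(1)}$ candidates for members of $\Pi_t$.

By Observation~\ref{obs:region}, a candidate belongs to $\Pi_t$ if and only if
some $y\in\R^{B_t}$ satisfies a system of at most $2n$ weak or strict linear
inequalities in $(w,y)$. Fourier--Motzkin elimination of the at most six
coordinates of $y$ gives an equivalent system of $n^{O(1)}$ linear inequalities
in $w$. We ask all of them, and so learn $\Pi_t$.

At the root, $A_t\cup B_t$ contains all vertices. So at most $3^6|\Pi_t|$
candidates for $\sigma(w)$ remain, and a final round identifies it.
\end{proof}

\subsection{The algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} collects the steps. It needs the splitting
\eqref{eq:split}, but neither the depth of $S$ nor a decomposition that
witnesses it.

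\begin{algorithm}[ht]
\caption{Maximization of $x\T(R-S)x+q\T x$ over a box}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE rational $R,S,q,\ux,\ox$, with $R$ symmetric and $S$ psd
\STATE form the regular instance of Lemma~\ref{lem:perturb}; let $\tilde f$ be
its objective
\STATE $x^*:=\ux$
\FOR{each $\sigma\in\Sigma$ of the regular instance, listed as in
Section~\ref{sec:enumerating}}
\IF{$\tilde f$ has a unique stationary point $x$ on $H(\sigma)$, $x\in C$ and
$\tilde f(x)>\tilde f(x^*)$}
\STATE $x^*:=x$
\ENDIF
\ENDFOR
\STATE move from $x^*$ to a basic point of $f$ by Observation~\ref{obs:basic}
\RETURN this point and its value
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:complexity}
Algorithm~\ref{alg:main} uses space $\poly(L)$ and time $N\cdot\poly(L)$, where
the polynomials are independent of $r$ and $S$, and
\[
N=\begin{cases}
(4n+1)^r & \text{if $S$ is diagonal},\\
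(16n^3+1)^r & \text{if $S$ is tridiagonal},\\
n^{c_dr} & \text{if $S$ has depth at most $d$},\\
n^{cr\log n} & \text{if the graph of $S$ is a forest}.
\end{cases}
\]
Here $c_d$ depends only on $d$, and $c$ is an absolute constant.
\end{theorem}

\begin{proof}
The perturbation and the final rounding take polynomial time. The loop takes
time $|\Sigma|\poly(L)$ and space $\poly(L)$ by Section~\ref{sec:enumerating},
as each pass solves one linear system. The set $\Sigma$ is formed with the
matrix $S+\varepsilon I$, which has the same graph as $S$. The bounds
$|\Sigma|\le N$ follow from Observation~\ref{obs:count} and
Lemmas~\ref{lem:tridiagonal}, \ref{lem:depth} and~\ref{lem:forest}.
\end{proof}

\begin{theorem}\label{th:correct}
For every splitting \eqref{eq:split}, Algorithm~\ref{alg:main} returns a global
maximizer of \eqref{eq:basic}.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:basic}, some maximizer of $\tilde f$ is basic for
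$\tilde f$. Its sign vector lies in $\Sigma$ by Observation~\ref{obs:sigma}, so
the loop examines this point. Since $x^*$ is always feasible, it maximizes
$\tilde f$ when the loop ends. Lemma~\ref{lem:perturb} completes the proof.
\end{proof}

\section{Admissible sparsity patterns}\label{sec:graphs}

Theorem~\ref{th:complexity} is polynomial for paths but only quasi-polynomial
for forests. We show that this difference is inherent in the problem, and that
combs are responsible for it.

\subsection{Excluding a comb}

\begin{theorem}\label{th:comb}
If $S$ is psd and its graph has no $T_m$ minor, then $\dep(S)\le2m^2+4m-4$.
\end{theorem}

\begin{proof}
For psd matrices $S$ and $S'$ we have $\dep(S)\le\dep(S')+\rank(S-S')$. To see
this, add to $S'$ the terms of the spectral decomposition of $S-S'$ one at a
time, the positive ones first; all intermediate matrices are psd. In particular,
if $S'$ arises by zeroing the rows and columns of $S$ indexed by a set $X$, then
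\begin{equation}\label{eq:delete}
\dep(S)\le\dep(S')+2|X|.
\end{equation}

We use induction on $m$. Since $\cS_d$ is closed under direct sums, we may assume
that the graph $G$ of $S$ is connected. Combs have maximum degree three, so $G$
has a $T_m$ minor if and only if it contains a subdivision of $T_m$. For $m=1$,
the graph is a path or a cycle, and \eqref{eq:delete} gives $\dep(S)\le2$.

Let $G$ have no $T_{m+1}$ minor. We claim that any two subdivisions of $T_m$ in
$G$ share a vertex. Otherwise join two disjoint ones by a shortest path. In each
of them, prolong this path until it first meets the spine, at a vertex $a$. If
$a$ is an end of the spine, follow the whole spine and pass $m$ teeth. If not,
at least $(m-1)/2$ teeth are attached strictly on one side of $a$. Follow the
spine to its end on that side, and use the other side as a tooth at $a$. In both
cases the subdivision supplies at least $(m+1)/2$ teeth. Together we obtain a
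$T_{m+1}$ minor, which proves the claim.

A graph that excludes a forest $F$ as a minor has pathwidth at most $|V(F)|-2$
\cite{BRST}. So $G$ has a path decomposition with bags of size at most $2m+3$.
The bags that meet a given subdivision of $T_m$ form an interval. By the claim,
these intervals intersect pairwise, so they all contain one bag $X$. Then $G-X$
has no $T_m$ minor. By induction and \eqref{eq:delete},
\[
\dep(S)\le2m^2+4m-4+2(2m+3)=2(m+1)^2+4(m+1)-4.\qedhere
\]
\end{proof}

\subsection{Encoding satisfiability on a comb}

ETH \cite{IP} states that there is $\delta>0$ such that 3-SAT with $\nu$
variables cannot be solved in time $O(2^{\delta\nu})$. Logarithms are binary.

Our reduction passes through programs with one real register and a parameter
vector $\theta\in\R^r$. A \emph{program} is a sequence of instructions of two
kinds, with rational coefficients:
\begin{itemize}
\item an \emph{affine step} $x\mapsto ax+b+c\,\theta_l$, where $a>0$ and
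$1\le l\le r$;
\item a \emph{bend} $x\mapsto\lambda x_+-x_-$, where $\lambda>0$ and
$x_\pm:=\max(\pm x,0)$.
\end{itemize}
For each $\theta$, a program $P$ computes an increasing bijection of $\R$, and
$P^{-1}$ is a program of the same length. Every increasing piecewise linear
bijection $\psi$ with rational data and $K\ge1$ breakpoints is computed by $O(K)$
instructions. Start with its leftmost affine piece. Then, for each breakpoint
$s$ from left to right, subtract $\psi(s)$, bend by the ratio of the slopes after
and before $s$, and add $\psi(s)$ back. We say that $P$ \emph{accepts} $\theta$
if $P(0)\ge0$.

The next lemma extracts digits of $\theta$ by computing a value, modifying it,
and undoing the computation, in the spirit of Ben-Or and Cleve \cite{BC}. The
length doubles at each level while the number of distinguishable parameters is
multiplied by a large factor. The same trade-off underlies Carstensen's lower
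bound for parametric shortest paths \cite{Car}.

\begin{lemma}\label{lem:programs}
Let $\Phi$ be a 3-CNF formula with $\mu$ clauses and at most $rk^2$ variables.
One can construct $rk+\mu$ programs, each of length $O(4^k)$ and with
coefficients of $O(k)$ bits, with the following properties. If all of them accept
some $\theta\in\R^r$, then $\Phi$ is satisfiable. If $\Phi$ is satisfiable, then
all of them accept some $\theta\in[0,2^k]^r$.
\end{lemma}

\begin{proof}
Put $J:=\{0,\dots,2^k-1\}$, $\beta:=16\cdot2^k$ and
$Y:=\bigcup_{a\in J}[a,a+\frac1{16}]$. Fix a coordinate $l$ and set
$z_1:=\theta_l$. As long as $z_j\in Y$, define
\[
t_j:=\lfloor z_j\rfloor\in J,\qquad z_{j+1}:=\beta(z_j-t_j)\in[0,2^k].
\]
Call $\theta_l$ \emph{valid} if $z_1,\dots,z_k\in Y$. Every string of digits
$(t_1,\dots,t_k)\in J^k$ comes from a valid number in $[0,2^k]$, namely
$\sum_jt_j\beta^{1-j}$. So a valid coordinate encodes $k^2$ bits. We assign the
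variables of $\Phi$ to distinct bits of the $r$ coordinates.

\emph{Extracting digits.} Let $\psi(a+s)=a+2s$ for $a\in J$ and
$|s|\le\frac18$. Extend $\psi$ linearly between these intervals and with slope
one on the two unbounded pieces. It is an increasing bijection with $O(2^k)$
breakpoints. Define the programs
\[
P_1(x):=x+\theta_l,\qquad
P_{j+1}(x):=\beta\,P_j^{-1}\Bigl(\psi\bigl(P_j(\tfrac{x}{2\beta})\bigr)\Bigr).
\]
The length of $P_{j+1}$ is twice that of $P_j$ plus $O(2^k)$. So
$P_1,\dots,P_k$ have length $O(4^k)$. We claim that
\begin{equation}\label{eq:clean}
z_1,\dots,z_{j-1}\in Y\quad\Longrightarrow\quad
P_j(x)=x+z_j\ \text{ for }|x|\le1 .
\end{equation}
This is clear for $j=1$. Assume it for $j$, let $z_1,\dots,z_j\in Y$ and let
$|x|\le1$. Then $P_j(x/(2\beta))=t_j+s$, where $s=z_{j+1}/\beta+x/(2\beta)$
satisfies $|s|\le\frac18$. Hence
\[
\psi(t_j+s)=t_j+2s=z_j+\frac{x+z_{j+1}}\beta
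=P_j\Bigl(\frac{x+z_{j+1}}\beta\Bigr),
\]
where the last equality uses $|x+z_{j+1}|\le\beta$. This proves \eqref{eq:clean}
for $j+1$.

\emph{Testing validity.} The map $\psi_Y(s):=s-\frac12\dist(s,Y)$ is an
increasing piecewise linear bijection with $O(2^k)$ breakpoints. The program
$P_j^{-1}\circ\psi_Y\circ P_j$ accepts if and only if
$\psi_Y(P_j(0))\ge P_j(0)$, that is, $P_j(0)\in Y$. By \eqref{eq:clean} and
induction on $j$, these programs accept for all $j=1,\dots,k$ exactly when
$\theta_l$ is valid. We include them for every $l$.

\emph{Testing clauses.} Let all coordinates be valid. The truth value of a
literal is $\chi(t_j)$ for some digit $t_j$ of some coordinate and some function
$\chi\colon J\to\{0,1\}$. Let $\psi_\chi(a+s)=a+s+\chi(a)/\beta$ for $a\in J$ and
$|s|\le\frac18$, extended in the same way as $\psi$. For $0\le x\le2$ we have
$0\le z_j+x/\beta-t_j\le\frac18$. So \eqref{eq:clean} gives
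\[
\beta\,P_j^{-1}\bigl(\psi_\chi(P_j(x/\beta))\bigr)=x+\chi(t_j).
\]
For each clause, concatenate these programs for its literals and then subtract
$1$. The resulting program accepts if and only if the encoded assignment
satisfies the clause.
\end{proof}

\begin{theorem}\label{th:hard}
Assume ETH. There is a constant $c'>0$ such that, for every fixed $r\ge1$, no
algorithm solves \eqref{eq:basic} in time $n^{c'r\log n}\poly(L)$ on all
instances \eqref{eq:split} in which $R$ is psd of rank at most $r$ and the graph
of $S$ is a subgraph of a comb.
\end{theorem}

\begin{proof}
Given a 3-CNF formula $\Phi$ with $\nu$ variables and $O(\nu^3)$ clauses, apply
Lemma~\ref{lem:programs} with $k=\lceil\sqrt{\nu/r}\,\rceil$. Insert identity
steps so that no two bends are consecutive.

\emph{Penalties.} To an instruction with input $x$ and output $y$ we assign a
quadratic penalty. For an affine step it is $(y-ax-b-c\,\theta_l)^2$. For a bend
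with $\lambda\ge1$ we introduce two variables $u\le0$ and $v\ge0$ and take
\begin{equation}\label{eq:penalty}
x^2-2xy+\frac{y^2}\lambda+(\lambda-1)(x-u)^2+\Bigl(1-\frac1\lambda\Bigr)(y-v)^2 .
\end{equation}
The minimum over $u$ and $v$ is attained at $u=-x_-$, $v=y_+$. It is a
Fenchel--Young gap, and equals
\[
(x_--y_-)^2+\frac{(\lambda x_+-y_+)^2}\lambda+2x_+y_-+2x_-y_+ .
\]
This is nonnegative, and it vanishes exactly when $y=\lambda x_+-x_-$. A bend
with $\lambda<1$ is the inverse of the bend with $1/\lambda$. For it we use the
penalty of the latter with $x$ and $y$ interchanged.

Consider the part of a penalty that is homogeneous of degree two in the
variables other than $\theta$. In the three cases it is at least
\[
\tfrac12y^2-a^2x^2,\qquad \tfrac1{2\lambda}y^2-2\lambda x^2,\qquad
\tfrac12y^2-2x^2,
\]
respectively. So there is an integer $\Lambda=2^{O(k)}$ such that this part is
always at least $y^2/\Lambda-\Lambda x^2$.

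\emph{The instance.} For a program of length $p$, introduce its own register
variables $x_1,\dots,x_p$, let $x_0$ be the constant $0$, and impose the bound
$x_p\ge0$. Give the penalty of the $j$th instruction, which has input $x_{j-1}$
and output $x_j$, the weight $\Lambda^{-2j}$. Let $E(x,\theta)$ be the weighted
sum of the penalties of all programs, where $x\in\R^n$ now collects all
variables except $\theta$. Complete the bounds to a box $C$ by requiring
$\|x\|_\infty\le\Gamma$. Here $\Gamma=2^{O(nk)}$ is chosen to exceed the absolute
value of every register in all runs from $0$ with $\theta\in[0,2^k]^r$.

We have $E\ge0$ on $C\times\R^r$. At a zero of $E$, the registers record the runs
of the programs, and all programs accept. Conversely, a vector
$\theta\in[0,2^k]^r$ accepted by all programs yields a zero. So $E$ has a zero in
$C\times\R^r$ if and only if $\Phi$ is satisfiable.

Each $\theta_l$ occurs in some affine step, and no step contains two of them.
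Thus
\[
E(x,\theta)=x\T Sx+\ell_0(x)+\sum_{l=1}^r
\bigl(\alpha_l\theta_l^2-2\theta_l\,\ell_l(x)\bigr)
\]
with $\alpha_l>0$ and affine functions $\ell_0,\dots,\ell_r$. The matrix $S$ is
psd, because each program contributes to $x\T Sx$ at least
\[
\sum_{j=1}^p\Lambda^{-2j}\Bigl(\frac{x_j^2}\Lambda-\Lambda x_{j-1}^2\Bigr)
=\Lambda^{-2p-1}x_p^2\ge0 .
\]
In the graph of $S$, the registers of a program form a path, and each variable
$u$ or $v$ is adjacent to at most one register and to nothing else. No register
has two such neighbours, since bends are not consecutive. So the graph is a
subgraph of a comb. Finally,
\[
-\min_{\theta\in\R^r}E(x,\theta)
=\sum_{l=1}^r\frac{\ell_l(x)^2}{\alpha_l}-x\T Sx-\ell_0(x).
\]
Up to a known constant, this is an objective of the form \eqref{eq:basic},
\eqref{eq:split} with $R$ psd of rank at most $r$. Its maximum over $C$ is $0$ if
$\Phi$ is satisfiable and negative otherwise.

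\emph{Size.} We have $n=O(\nu^34^k)$, so $n\le2^{3k}$ for large $\nu$. The
bit-size of the instance and the time to construct it are $2^{O(k)}$. An
algorithm as in the statement would therefore decide $\Phi$ in time
$2^{9c'rk^2+O(k)}=2^{(9c'+o(1))\nu}$. For $c'=\delta/10$ this contradicts ETH.
\end{proof}

A comb has bandwidth two: list each tooth right after its spine vertex. So under
ETH, the polynomial bound for tridiagonal $S$ does not extend to pentadiagonal
$S$, even for $r=1$. We also obtain the announced classification.

\begin{theorem}\label{th:dichotomy}
Let $\mathcal G$ be a minor-closed class of graphs and let $r\ge1$ be fixed.
Consider the instances \eqref{eq:split} with $\rank(R)\le r$ and the graph of $S$
in $\mathcal G$. If some comb is not in $\mathcal G$, they are solvable in
polynomial time. If all combs are in $\mathcal G$, they are not solvable in
polynomial time unless ETH fails.
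\end{theorem}

\begin{proof}
If $T_m\notin\mathcal G$, then no graph in $\mathcal G$ has a $T_m$ minor, and
Theorems~\ref{th:complexity}--\ref{th:comb} apply. Otherwise $\mathcal G$
contains all subgraphs of combs, and Theorem~\ref{th:hard} applies.
\end{proof}

\section{Concluding remarks}

Fixed-rank quadratic maximization over a box remains polynomially solvable after
adding any concave quadratic term of bounded depth, whatever the rank of that
term. One algorithm covers all these cases, and its memory bound does not depend
on the rank. Under ETH, it runs in polynomial time on every minor-closed class
of sparsity patterns on which any algorithm does. On forests its exponent has
the optimal order $r\log n$. In particular, the forest case with fixed $r$ is not
NP-hard unless all of NP is solvable in quasi-polynomial time.

Two questions are left open. The constants $c_d$ obtained from
Lemma~\ref{lem:depth} grow quickly with $d$, and we do not know their true
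order. We have also assumed that the splitting $Q=R-S$ is given. It would be
useful to find a splitting with small $\rank(R)$ and small $\dep(S)$ from $Q$
alone.

\end{document}
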